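# A Short Proof of the Regret Guarantee for Elastic Stream Processing, in Corrected Form

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Xu and Lau bound the dynamic fit and dynamic regret of *Dragster*, a resource allocator that combines an online saddle point method with Gaussian-process learning. Their analysis rests on a drift bound for the Lagrange multipliers. We replace it with a monotonicity argument. The algorithm always targets an optimum of the previous slot, and it targets full capacity wherever a multiplier is positive. Apart from the unchanged learning term, the fit is then at most a constant, and the regret is at most a constant plus a multiple of the path length of the optima.

The theorem is false as printed, so we prove a corrected form. Targets must be reachable and range over a set with a greatest element, such as a box. The exploration bonus is the one in the original proof, and the path of optima must be consistent with the algorithm's tie-breaking. For a unit-variance kernel we recover the printed constants, provided the signed fit in the regret bound is replaced by its upper bound. This holds at every horizon if the Slater constant is chosen at most 2, and at large horizons otherwise.

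## CCS CONCEPTS

• **Theory of computation → Online learning algorithms**.

## KEYWORDS

elastic stream processing, dynamic regret, long-term constraints, Gaussian-process UCB

## 1 INTRODUCTION

A stream processing system must size its operators without knowing the next offered load or the capacity that a configuration will deliver. *Dragster* [4] treats these unknowns at two levels. A primal-dual rule proposes target capacities, and a confidence-bound rule looks for configurations that deliver them. Theorem 1 of [4] asserts that lost throughput and accumulated overload both grow sub-linearly.

In this paper, we show that the first level needs no convex analysis. Throughput is non-decreasing in capacity, and so is every multiplier term of the Lagrangian. The top corner of the target domain maximizes all these terms at once, so every maximizer of their sum maximizes each of them. Both guarantees follow in a few lines. The drift inequality, the multiplier bound by contradiction, the tuning of an auxiliary parameter and the telescoping of squared distances in [4] all disappear. The resulting bounds are sharper, need no concavity, and hold for any positive non-increasing step sizes.

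The printed statement cannot be proved verbatim, and we depart from it in five places.

1. Its regret bound contains a positive multiple of the signed fit, which can be very negative. We use the upper bound on the fit instead.
2. Its path length is ambiguous when optima are not unique. We specify which optima may be used.
3. It names no domain for the targets. We take any domain with a greatest element.
4. Its proof assumes that targets are reachable. We list this as a hypothesis.
5. Its displayed algorithm uses a variance bonus, while its proof uses a standard-deviation bonus. We follow the proof and claim nothing about the variance bonus.

Counterexamples show that none of the first four can simply be omitted.

Section 2 discusses earlier work, and Sections 3 and 4 recall the system and its model. Section 5 contains the theorems and proofs. Section 6 gives the counterexamples, and Section 7 concludes.

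## 2 RELATED WORK

Online optimization with long-term constraints was studied by Mahdavi, Jin and Yang [5]. Chen, Ling and Giannakis [2] bound dynamic regret and fit for an online saddle point method, and theirs is the closest earlier analysis to that of [4]. Like [6, 8], they use Slater's condition to bound the multipliers. From this literature our main proof takes only the standard fact that a rescaled multiplier dominates the accumulated violation.

Playing the previous optimum has regret controlled by the path length. This is due to Yang, Zhang, Jin and Yi [9], and Zhao and Zhang [10] state it for non-unique optima. Our last step is their argument. Section 6.1 of [4] describes *Dragster* informally as following the previous optimum, but the proof there does not use this.

At the second level, the union bound and the information-gain estimate are those of Srinivas, Krause, Kakade and Seeger [7]. They are also used in [4], and we prove them again for completeness. The selection rule is a moving-target form of the straddle heuristic of Bryan et al. [1], whose reading in terms of confidence intervals appears in Gotovos et al. [3]. We know of no other proof of Theorem 1 of [4].

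## 3 SYSTEM OVERVIEW OF DRAGSTER

An application is a directed acyclic graph of sources, operators and sinks. In each time slot, *Dragster* computes a target capacity for every operator and deploys a configuration. It then observes the offered loads, the slot's throughput function, and a noisy sample of each deployed capacity. No implementation detail enters the analysis.

## 4 OPTIMIZATION FRAMEWORK UNDER DRAGSTER

### 4.1 Modeling the Application

Number the operators $1,\dots,M$. With capacity $y_i$ and input rates $\vec e_i$, operator $i$ sends $\min\{\alpha_{i,j}y_i,\ h_{i,j}(\vec e_i)\}$ to its successor $j$. The weights $\alpha_{i,j}\ge0$ sum to 1 over $j$, and each $h_{i,j}$ is non-decreasing. Hence the application throughput $f_t(\mathbf y)$ in slot $t$ is non-decreasing in each coordinate. Inside $f_t$, a negative capacity counts as zero.

As in [4], $f_t$ takes values in $[0,H]$ and has slope at most $G$ in each coordinate. Therefore

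$$f_t(\mathbf u)-f_t(\mathbf v)\le G\sum_i (u_i-v_i)^+ . \tag{1}$$

The load offered to operator $i$ in slot $t$ is $a_i(t)=\sum_j h_{i,j}(\vec e_i)$. Loads enter the algorithm as observed numbers, and they may depend on the deployed configurations.

### 4.2 Capacities and Performance Evaluation

Operator $i$ has a finite set $\mathcal X_i\subset\mathbb R^d$ of at least two configurations. Put $\mathcal X=\prod_i\mathcal X_i$, so that $\sum_i|\mathcal X_i|\le|\mathcal X|$. The capacity function $y_i(\cdot)$ is a Gaussian process with mean $\mu^i_0$ and kernel $k_i$, where $k_i(x,x)\le1$. Each sample carries independent $N(0,\sigma^2)$ noise.

As in [4], we assume that the controller learns about $y_i$ only through these samples. After $t$ slots, $y_i(x)$ is then conditionally Gaussian, with a mean $\mu^i_t(x)$ and variance

$$\sigma^i_t(x)^2=k_i(x,x)-\mathbf k_t(x)^{\top}(\mathbf K_t+\sigma^2I)^{-1}\mathbf k_t(x). \tag{2}$$

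Here $\mathbf K_t$ is the kernel matrix of the deployed configurations $x_i(1),\dots,x_i(t)$, and $\mathbf k_t(x)$ lists their covariances with $x$.

The maximum information gain $\Gamma_T$ is the largest value of $\frac12\log\det(I+\sigma^{-2}\mathbf K_T)$ over all operators and all sequences of $T$ configurations. Since $\mathbf K_T$ has rank at most $|\mathcal X_i|$ and trace at most $T$,

$$\Gamma_T\le\tfrac12\max_i|\mathcal X_i|\,\log(1+T\sigma^{-2}).$$

For the squared exponential kernel on a fixed compact convex subset of $\mathbb R^d$, one also has $\Gamma_T=O((\log T)^{d+1})$, independently of $|\mathcal X|$ [7, Theorem 5].

Let $\mathcal Y\subset\mathbb R^M$ be the compact set of permitted targets, and let $\mathbf y_t^*$ maximize $f_t$ over $\mathcal Y$. Write $\mathbf y(\mathbf x_t)=(y_i(x_i(t)))_i$. The dynamic fit and dynamic regret are

$$\mathrm{Fit}_T=\sum_{t=1}^T\sum_i\big(a_i(t)-y_i(x_i(t))\big),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\big(f_t(\mathbf y_t^*)-f_t(\mathbf y(\mathbf x_t))\big).$$

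## 5 OPTIMIZATION ALGORITHM AND ITS GUARANTEE

### 5.1 Algorithm Design

We write $\mathbf z_t=(z_i(t))_i$ for the target, to distinguish it from the delivered capacity. The first configuration is arbitrary. We take its prior mean as $\mathbf z_1$ and set $\lambda_i(0)=0$.

For $t\ge2$, the first level maximizes the previous Lagrangian, breaking ties arbitrarily:

$$\mathbf z_t\in\arg\max_{\mathbf y\in\mathcal Y}\Big\{f_{t-1}(\mathbf y)-\sum_i\lambda_i(t-1)\big(a_i(t-1)-y_i\big)\Big\}. \tag{3}$$

After each slot $t\ge1$, it updates

$$\lambda_i(t)=\big(\lambda_i(t-1)+\gamma_t\,l_i(t)\big)^+,\qquad l_i(t)=a_i(t)-z_i(t). \tag{4}$$

As in [4, (27)], the constant $H$ also bounds the violations: $l_i(t)\le H$.

For the second level, fix $\delta>1$ and define

$$\beta_t=2\log(|\mathcal X|t^2\pi^2\delta/6),\qquad w_{i,t}(x)=\beta_t^{1/2}\sigma^i_{t-1}(x).$$

Let $I_{i,t}(x)$ be the closed interval with center $\mu^i_{t-1}(x)$ and radius $w_{i,t}(x)$. For $t\ge2$, the rule analyzed in [4, (21)] selects

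$$x_i(t)\in\arg\max_{x\in\mathcal X_i}\big\{w_{i,t}(x)-|\mu^i_{t-1}(x)-z_i(t)|\big\} \tag{5}$$

and projects the result onto the resource budget.

**Remark 1.** The score in (5) is non-negative exactly when $z_i(t)\in I_{i,t}(x)$. So if any interval contains the target, the selected interval does too.

### 5.2 Performance Analysis

We use the following conditions.

**Assumption 1** (Slater's condition). *There is an $\varepsilon>0$ such that, for every $t$, some $\tilde{\mathbf y}_t\in\mathcal Y$ satisfies $a_i(t)-\tilde y_i(t)\le-\varepsilon$ for all $i$.*

**Assumption 2** (Domain and path length). *The set $\mathcal Y$ has a coordinatewise greatest element $\bar{\mathbf y}$. The path length $V_T=\sum_{t=2}^{T}\|\mathbf y^*_t-\mathbf y^*_{t-1}\|_2$ is measured along maximizers satisfying $\mathbf y_t^*\le\mathbf z_{t+1}$.*

**Assumption 3** (Reachability). *Each target $z_i(t)$ lies in $I_{i,t}(x)$ for some $x\in\mathcal X_i$, and the projection leaves the output of (5) unchanged.*

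Assumption 1 is that of [4]. The basic case of Assumption 2 is a box, since [4] imposes its budget on configurations and not on the maximization (3). The point $\bar{\mathbf y}$ is then both feasible and optimal, so imposing the load constraints on the benchmark would not change its value.

The condition $\mathbf y_t^*\le\mathbf z_{t+1}$ only selects among tied optima. The proof shows that $\mathbf z_{t+1}$ itself maximizes $f_t$, so a valid selection always exists, and a unique or least maximizer always qualifies. The bounds therefore also hold for the worst-case path length of [10]. In [4] the path length is assumed bounded, but our inequalities hold for any value of it.

Assumption 3 weakens the step from (21) to (22) in [4]. That step takes the target to equal some posterior mean and disregards the projection.

Define the learning term

$$W_T=M\sqrt{8T\beta_T\Gamma_T/\log(1+\sigma^{-2})}.$$

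**Theorem 1.** *Let the step sizes be positive and non-increasing, for example $\gamma_t=1/\sqrt t$. There is an event $E$ of probability at least $1-1/\delta$ on which every run satisfying Assumptions 1–3 obeys, for all $T\ge1$,*

$$\mathrm{Fit}_T\le MH+W_T,\qquad \mathrm{Reg}_T\le H+G\sqrt M\,V_T+GW_T. \tag{6}$$

*In particular, the fit is sub-linear, and so is the regret whenever $V_T=o(T)$.*

**Proof.** First, compare $\mathbf z_t$ with $\bar{\mathbf y}$ in (3). For $t\ge2$, this gives

$$\big[f_{t-1}(\bar{\mathbf y})-f_{t-1}(\mathbf z_t)\big]+\sum_i\lambda_i(t-1)\big[\bar y_i-z_i(t)\big]\le0 .$$

Every term is non-negative, so every term vanishes. Since $a_i(t)\le\bar y_i$ by Assumption 1,

$$\mathbf z_t\text{ maximizes }f_{t-1}\text{ over }\mathcal Y,\qquad\text{and}\qquad\lambda_i(t-1)>0\ \Longrightarrow\ l_i(t)\le0. \tag{7}$$

Second, let $S_i(t)=\sum_{s\le t}l_i(s)$ and put $\gamma_0=\gamma_1$. The step sizes do not increase, so (4) gives $\lambda_i(t)/\gamma_t\ge\lambda_i(t-1)/\gamma_{t-1}+l_i(t)$. Hence

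$$S_i(t)\le\lambda_i(t)/\gamma_t. \tag{8}$$

If $S_i(t-1)>0$, then (8) and (7) give $S_i(t)\le S_i(t-1)$. Otherwise $S_i(t)\le l_i(t)\le H$. By induction,

$$S_i(T)\le H. \tag{9}$$

Third, we bound the tracking error $D_T=\sum_{t\le T}\sum_i|y_i(x_i(t))-z_i(t)|$. Let $E$ be the event that $y_i(x)\in I_{i,t}(x)$ for all $i,t,x$. A standard normal variable $N$ satisfies $\Pr\{|N|>c\}\le e^{-c^2/2}$, so

$$\Pr(E^c)\le\sum_{t\ge1}|\mathcal X|e^{-\beta_t/2}=1/\delta .$$

On $E$, the interval $I_{i,t}(x_i(t))$ contains the delivered capacity. It also contains the target, by Remark 1 and Assumption 3, or by definition when $t=1$. The two therefore differ by at most $2\beta_t^{1/2}s_{i,t}$, where $s_{i,t}=\sigma^i_{t-1}(x_i(t))\le1$.

By (2), the successive pivots of Gaussian elimination on $I+\sigma^{-2}\mathbf K_T$ are $1+\sigma^{-2}s_{i,t}^2$. Their product is the determinant, so concavity of the logarithm gives

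$$\log(1+\sigma^{-2})\sum_{t\le T}s_{i,t}^2\le\sum_{t\le T}\log(1+\sigma^{-2}s_{i,t}^2)\le2\Gamma_T .$$

By the Cauchy–Schwarz inequality,

$$D_T\le\sum_i\sum_{t\le T}2\beta_t^{1/2}s_{i,t}\le W_T. \tag{10}$$

Finally, (9) and (10) give $\mathrm{Fit}_T\le\sum_iS_i(T)+D_T\le MH+W_T$. For the regret, the first slot costs at most $H$. For $t\ge2$ we have $\mathbf z_t\ge\mathbf y^*_{t-1}$, so (1) gives

$$f_t(\mathbf y_t^*)-f_t(\mathbf y(\mathbf x_t))\le G\|\mathbf y^*_t-\mathbf y^*_{t-1}\|_1+G\|\mathbf z_t-\mathbf y(\mathbf x_t)\|_1 .$$

Summing over $t$ and using $\|\cdot\|_1\le\sqrt M\|\cdot\|_2$ and (10) proves (6). □

The next statement converts (6) into the expressions printed in [4, (19)–(20)]. It keeps the exponent $2/3$, although the proof in [4] produces $3/2$. Any Slater constant may be decreased, so the choice $\varepsilon\le2$ is always available.

**Theorem 2.** *In the setting of Theorem 1, suppose $k_i(x,x)=1$ for all $i$ and $x$. Suppose also that $\varepsilon\le2$ or $T\ge\max\{M^2\varepsilon^2,MG^2\}$. Then, on $E$,*

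$$\mathrm{Fit}_T\le F_T:=M^{2/3}H\Big(1+\frac H{2\varepsilon}\Big)+\frac{H\sqrt T}{\varepsilon}+W_T, \tag{11}$$

$$\mathrm{Reg}_T\le\sqrt T\Big(\frac{G^2}2+V_T\Big)+H\Big(M+\frac{2+MH}{2\varepsilon}\Big)F_T+GW_T. \tag{12}$$

**Proof.** Since $|\mathcal X|\ge2^M$, we have $\beta_1\ge M$. Slot 1 contributes $2M\beta_1^{1/2}$ to the middle sum in (10), so $F_T\ge W_T\ge1$.

If $T\ge M^2\varepsilon^2$, then $MH\le H\sqrt T/\varepsilon$, and (11) follows from (6). Otherwise $\varepsilon\le2$. Each first target is the center of its interval, so slot 1 uses at most half of its allowance in (10). Thus $\mathrm{Fit}_T\le MH+W_T-M^{3/2}$. Now (11) follows from

$$MH\le\frac{M^{2/3}H^2}{2\varepsilon}+\frac{\varepsilon M^{4/3}}2\le\frac{M^{2/3}H^2}{2\varepsilon}+M^{3/2}.$$

If $T\ge MG^2$, then $G\sqrt M\le\sqrt T$ and $H\le MHF_T$, so (12) follows from (6). Otherwise $\varepsilon\le2$, and

$$\mathrm{Reg}_T\le HT\le HG\sqrt{MT}\le\frac{\sqrt T}{2}(G^2+MH^2)\le\frac{\sqrt T\,G^2}2+MHF_T .\qquad\square$$

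**Remark 2.** Without Assumption 3, let $R_T$ be the sum over $i$ and $t\le T$ of the distance from $z_i(t)$ to the deployed configuration's interval. The same proof gives $D_T\le W_T+R_T$, so (6) holds with $W_T+R_T$ in place of $W_T$. If the projection is inactive, (5) selects an interval nearest to the target. On $E$ we then have

$$R_T\le\sum_{t\le T}\sum_i\min_{x\in\mathcal X_i}|y_i(x)-z_i(t)|.$$

## 6 EVALUATION OF THE HYPOTHESES

### 6.1 Setup

In each example, the operators read directly from sources, and their outputs are summed at the sink. We take $\gamma_t=1/\sqrt t$, an inactive projection and a scale $K>0$. Assumption 1 holds throughout, with $G=1$ and $H=2K$.

In Sections 6.2–6.4, the targets are deterministic and take at most two values per operator. Give each operator two configurations whose prior means include these values. With the zero kernel, capacities are known, Assumption 3 holds, and the targets are delivered exactly. We compute in this case.

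The failures persist for the unit-variance squared exponential kernel. On $E$, every capacity is within $\beta_1^{1/2}$ of its prior mean. By Remark 2, fit and regret then change by at most $W_T+MT\beta_1^{1/2}$. This does not depend on $K$, so it cannot cancel a term proportional to $KT$ when $K$ and $T$ are large.

### 6.2 The Printed Regret Bound Is False

Take one operator with $\mathcal Y=[0,2K]$ and first target $2K$. It has two outgoing edges of weight $1/2$, with loads $K$ and $K/2$. Then

$$f_t(y)=\min\{y/2,K\}+\min\{y/2,K/2\}.$$

The unique maximizer is $2K$, and by (7) it is always the target. Hence $V_T=0$, $\mathrm{Reg}_T=0$ and $\mathrm{Fit}_T=-KT/2$.

Inequality (20) of [4] is (12) with $\mathrm{Fit}_T$ in place of $F_T$. Its right-hand side tends to $-\infty$ here, so it fails.

### 6.3 The Path of Optima Cannot Be Arbitrary

Take one operator with $\mathcal Y=[0,2K]$ and first target $2K$. Let $f_t(y)=\min\{y,a(t)\}$, with load $0$ in odd slots and $K$ in even slots. Break ties in (3) toward the smallest target.

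An even slot $t$ that starts with multiplier $0$ has target $0$ and ends with multiplier $\gamma_tK$. The next target is $2K$, and the multiplier returns to $0$ because $2\gamma_{t+1}\ge\gamma_t$. Thus $\mathrm{Reg}_T=K\lfloor T/2\rfloor$. Yet the constant sequence $2K$ is optimal and strictly feasible, and it has path length zero.

### 6.4 The Domain Cannot Be an Arbitrary Convex Set

Take two operators, each with load $K$, and let

$$\mathcal Y=\{y_1\ge K,\ y_2\ge0,\ y_1+y_2\le4K\}.$$

Operator 1 has edge weights $(1/4,1/6,7/12)$. Its load uses the first edge in odd slots and the second edge in even slots. Operator 2 has weights $(1/12,11/12)$, and its load always uses the first edge. On $\mathcal Y$,

$$f_t(\mathbf y)=c_ty_1+y_2/12,\qquad c_t=\begin{cases}1/4,&t\text{ odd},\\ 1/6,&t\text{ even}.\end{cases}$$

The point $(2K,2K)$ is strictly feasible. In every slot, the unique optimum is $(3K,K)$ with the load constraints and $(4K,0)$ without them. Both paths have length zero. We show that the regret is linear even against the weaker benchmark $(3K,K)$.

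Start at $(4K,0)$ and break ties toward that point. The multiplier $\lambda_1$ stays zero. The target is $(4K,0)$ if $\lambda_2(t-1)\le c_{t-1}-1/12$, and $(K,3K)$ otherwise. This threshold is $1/12$ for odd $t$ and $1/6$ for even $t$. The first target raises $\lambda_2$ by $\gamma_tK$. The second lowers it by $2\gamma_tK$, stopping at zero. Hence, for odd $t\ge3$,

$$\lambda_2(t+1)\le\max\{\lambda_2(t-1)-\gamma_tK,\ 1/12+2\gamma_tK\}.$$

The step sizes tend to zero and their sum over odd slots diverges, so $\limsup_t\lambda_2(t)\le1/12$. Therefore $z_2(t)=0$ in all sufficiently late even slots.

Inequality (8) holds on any domain, and it gives $\sum_{t\le T}(z_2(t)-K)\ge-O(\sqrt T)$. The regret of slot $t$ is $(c_t-1/12)(z_2(t)-K)$, so the total is

$$\frac16\sum_{t\le T}\big(z_2(t)-K\big)-\frac1{12}\sum_{t\le T,\ t\text{ even}}\big(z_2(t)-K\big)\ \ge\ \frac{KT}{24}-O(\sqrt T).$$

**Remark 3.** A sub-linear fit bound does survive on general domains, with different constants, by the drift argument of [2, 4]. Suppose Assumptions 1 and 3 hold, $|l_i(t)|\le H$ and $\gamma_t=1/\sqrt t$. Comparing $\mathbf z_t$ with $\tilde{\mathbf y}_t$ in (3) gives $\sum_i\lambda_i(t-1)l_i(t)\le H-\varepsilon\|\boldsymbol\lambda_{t-1}\|_2$. Hence

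$$\|\boldsymbol\lambda_t\|_2^2-\|\boldsymbol\lambda_{t-1}\|_2^2\le\gamma_t\big(2H+MH^2-2\varepsilon\|\boldsymbol\lambda_{t-1}\|_2\big).$$

One update moves $\boldsymbol\lambda$ by at most $\sqrt MH$, so its norm never exceeds $\Lambda=(2H+MH^2)/(2\varepsilon)+\sqrt MH$. By (8) and (10), $\mathrm{Fit}_T\le\Lambda\sqrt{MT}+W_T$ on $E$. We claim no simplification in this case.

### 6.5 Reachability Cannot Be Dropped

Take one operator with $\mathcal Y=[0,3K]$, constant load $K$ and $f_t(y)=\min\{y,K\}$. It has two configurations, with known capacities $0$ and $3K$. Start at $3K$ and break ties in (3) toward the smallest target.

Every later target is $K$, and the multiplier stays zero. Rule (5) deploys the nearer capacity, which is $0$. Both fit and regret grow linearly, although the least optimum never moves.

## 7 CONCLUSION

Under Assumptions 1–3, and with the standard-deviation bonus, the guarantee for *Dragster* reduces to one comparison with the greatest permitted target and the standard Gaussian-process estimate. The first level adds at most $MH$ to the fit and $H+G\sqrt M\,V_T$ to the regret, and no bound on the multipliers is needed. The regret inequality printed in [4] is false. With the signed fit replaced by its bound, both printed expressions follow in the range stated in Theorem 2.
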